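\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\one}{\mathbf 1}

\title{Minimax-Optimal Plug-in Control in Offline Contextual MDPs\\ by Planning Past the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-in control fits a transition model to logged data without looking at the cost, and then plans in that model. It is minimax optimal for finite MDPs. We show that on continuous state spaces its optimality depends on the discount factor given to the planner. With a long enough planning horizon, a single model matches the worst-case regret of any learner that sees the cost, over any equicontinuous family of costs. This requires no assumption on the dynamics or on the log. For dynamics that are $\sigma$-H\"older in $d$ state and context variables, with $\sigma>2$, we then find the regret of the best model at every planning discount, up to one logarithm. Planning with the true discount gives the rate $n^{-2/(4+d)}$. Planning with any fixed larger discount gives the minimax rate $n^{-\sigma/(2\sigma+d)}$, by an explicit model and without stationarity. For linear MDPs, a longer planning horizon reduces the sample size from exponential to polynomial in the number of features.
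\end{abstract}

\section{Introduction}

A contextual Markov decision process \cite{hallak} is a controlled system whose dynamics depend on side information, such as the profile of a patient. When only historical logs are available, it is attractive to learn the dynamics once and reuse them for whatever cost is specified later. Bhattacharyya, Chakrabarty and Banerjee \cite{bcb} develop this programme for non-stationary logs on continuous spaces. They select a transition density by $T$-estimation and plug it into a one-step cost. They leave open whether the resulting guarantee is optimal in the parameters of the model, and how to pass to policy optimisation. Behind both questions is a basic one: does anything have to be lost by fitting the model before the cost is known?

\textbf{Goal.} We compare the best possible plug-in procedure with the best learner that sees the cost. The model may be any Markov kernel computed from the log, and it is judged only by the regret of the policy obtained by planning in it.

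\textbf{Our Approach.} We distinguish the discount $\beta$ with which policies are evaluated from the discount $\gamma$ used by the planner. The usual advice for an estimated model is to take $\gamma\le\beta$ \cite{jiang}. We find that minimax optimality can require $\gamma>\beta$. For $\sigma$-H\"older dynamics in dimension $d$, with $\sigma>2$ and $\gamma\ge\beta$, the sample size needed for regret $\varepsilon$ is, up to logarithms,
\[
\varepsilon^{-2-d/\sigma}\,(\gamma-\beta+\varepsilon)^{-(d/2-d/\sigma)} .
\]
The first factor is what a learner that sees the cost needs. For $d=20$ and $\sigma=10$, the sample size is $\varepsilon^{-12}$ at $\gamma=\beta$ and $\varepsilon^{-4}$ at any fixed $\gamma>\beta$.

\textbf{Intuition.} Accurate regression uses negative weights, and a transition kernel has none. Suppose the continuation value of one control is estimated by $\beta\{\frac32V(y_1)-\frac12V(y_2)\}$. Adding $\frac\beta2V(y_2)$ to the value of \emph{every} control removes the negative weight and leaves the best control unchanged. It also raises the total weight on the future from $\beta$ to $\frac32\beta$. A longer planning horizon provides room for this extra weight.

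There are two obstacles to turning this into a theory.
\begin{enumerate}
\item The correction changes the value of the current state, and hence the comparisons at all earlier states. Moreover, a general learner depends on the cost in a nonlinear and discontinuous way, so it has no weights to correct.
\item A model can produce good policies while predicting wrong values. Lower bounds therefore cannot be read off from lower bounds for estimation.
\end{enumerate}

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Optimality for every model class.} Any estimated transition density has an arbitrarily small perturbation in which long-horizon planning matches any given learner (Theorem \ref{thm:univ}).
\item \textbf{Explicit models.} Fitted $Q$-iteration with arbitrary signed weights is exactly equivalent, for all costs at once, to planning in an MDP with a larger discount (Theorem \ref{thm:gauge}).
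\item \textbf{The regret at every planning discount.} We prove upper and lower bounds for H\"older dynamics that match up to a logarithm, uniformly in $\gamma\in[0,1)$ (Theorem \ref{thm:holder}).
\item \textbf{An exponential separation.} In linear MDPs, every model needs exponentially many samples if the planning horizon is bounded (Theorem \ref{thm:linear}).
\end{itemize}

\textit{Note for Practitioners:} The models of Theorems \ref{thm:gauge}--\ref{thm:linear} move only to logged next states and are built by matrix operations on them. Any exact solver for finite MDPs can be applied to them. The model of Theorem \ref{thm:univ} is very large and serves as an existence result.

Section \ref{sec:back} reviews earlier work and Section \ref{sec:form} sets up the problem. Section \ref{sec:res} gives the two general constructions, and Section \ref{sec:hor} determines how long the planning horizon must be. Complete proofs are in the Appendix.

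\section{Background and Related Research}\label{sec:back}

For finite MDPs, planning in the empirical model is minimax optimal with a generative model \cite{aky,li20}, and so is its pessimistic version with offline data \cite{li24}. Cui and Yang \cite{cui} extend the first result to linear MDPs with anchor states. Without anchors their estimate has negative entries, so it is a pseudo-MDP \cite{yao}. They analyse value iteration on it and leave other solvers open.

On continuous spaces, the classical plug-in models are averagers \cite{gordon} and kernel-based models \cite{ormoneit}; see \cite{long} for recent work. Their weights are nonnegative, and positive linear operators cannot exploit more than two derivatives \cite{korovkin}. Fitted $Q$-iteration uses the cost and has no such restriction; \cite{hauss} studies its minimax rates with adaptive data. Estimating the whole conditional law can be slower than regression \cite{tang}, and the limits of plugging one estimator into many functionals were studied in \cite{bickel}. Value-aware and value-equivalent models \cite{vaml,grimm} are fitted to reproduce the expectations of a given family of value functions. Our models need not reproduce any such expectation.

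The planning discount was treated as a tuning parameter by Jiang, Kulesza, Singh and Lewis \cite{jiang}, who show that lowering it regularises an empirical model. Our worst-case results optimise over the model as well, and do not conflict with theirs.

Several ideas in our proofs come from elsewhere. Transformations that preserve optimal policies are classical \cite{veinott,schweitzer,porteus,ng}. The change of variables in Theorem \ref{thm:gauge} is of this kind, and is close to the hidden $Z$-matrices of linear complementarity \cite{mangasarian,pang}. Theorem \ref{thm:univ} uses the quadratic scoring rule \cite{savage} and the revelation principle \cite{myerson}. It is similar in spirit to \cite{boldrin}, where a given policy is made optimal by choosing the payoff and a small discount. Our weights are a variant of local polynomial regression \cite{stone}.

\textbf{Open question.} We address the following. (i) Can plug-in control be minimax optimal for an arbitrary class of contextual MDPs and an arbitrary log? (ii) For the standard classes, what exactly is lost by planning with the true discount, or with any other?

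\section{Problem Formulation}\label{sec:form}

The state space is the torus $\chi=\T^k$, $k\ge1$, with Lebesgue measure. The control space is $\I=\{1,\dots,A\}$ with $A\ge2$, and $\mathcal G$ is the context space. For $z=(x,a,g)$, the next state has law $s(z,\cdot)$. We use the same symbol for its density when there is one, and write $sf(z)=\int f(y)s(z,dy)$. The \emph{log} consists of pairs $(Z_i,Y_i)$, $0\le i<n$, where $Z_i=(X_i,a_i,G_i)$ and $Y_i$ is the next state.

At deployment, a context $g$ is given and stays fixed, and the system starts at $x_0$. A \emph{cost} is a Borel function $c:\chi\times\I\to[0,1]$, which may differ between contexts. For a Borel policy $\pi:\chi\to\I$, let
\[
J_c(\pi)=(1-\beta)\,\E^\pi\sum_{t\ge0}\beta^tc(X_t,\pi(X_t)),\qquad \Reg_c(\pi)=J_c(\pi)-\inf_{\pi'}J_c(\pi'),
\]
where $\beta\in(0,1)$. We write $V^*$ and $Q^*$ for the optimal value functions without the factor $1-\beta$. Positive constants $C,c_0,c_1,\dots$ may depend on $\beta$, $A$ and the fixed parameters of the class. They never depend on $n$, $\gamma$ or the number of features, and $C$ may change between lines.

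\subsection{Definitions}

All procedures are measurable and may be randomised.

\begin{definition}
A \emph{learner} $\mathcal A$ maps the log, the context and the cost $c$ to a policy $\mathcal A(c)$. A \emph{model} is a Markov kernel $\hat s(x,a,g,dy)$ computed from the log without access to the cost. Its \emph{plug-in policy} $\hat\pi_{c,\gamma}$ minimises, at every state, the optimal $Q$-function of the MDP with kernel $\hat s(\cdot,\cdot,g,\cdot)$, cost $c$ and discount $\gamma\in[0,1)$.
\end{definition}

All our results hold however ties are broken. Given a class of kernels and logs, define
\[
\Risk_n(\gamma)=\inf_{\hat s}\sup\E\Reg_c(\hat\pi_{c,\gamma}),\qquad \Risk_n^\star=\inf_{\mathcal A}\sup\E\Reg_c(\mathcal A(c)).
\]
The suprema are over the class and over $g$, $x_0$ and $c$. Clearly $\Risk_n(\gamma)\ge\Risk_n^\star$.

\section{Theoretical Results}\label{sec:res}

\subsection{Oracle Bound for the Plug-in Regret}

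\begin{theorem}\label{thm:univ}
Let $\mathcal C$ be an equicontinuous family of costs and let $\varepsilon\in(0,1)$. There is $\gamma_0<1$ with the following property. For every learner $\mathcal A$ and every model $\hat s_0$ with densities, there is a model $\hat s$ such that:
\begin{enumerate}
\item[(i)] $\|\hat s(z,\cdot)-\hat s_0(z,\cdot)\|_{\rm TV}\le\varepsilon$ for all $z=(x,a,g)$ with $x$ outside a finite set, which almost surely contains no logged state;
\item[(ii)] for every kernel $s$, every law of the log, and all $g$, $x_0$, $\beta$ and $\gamma\in[\gamma_0,1)$,
\[
\sup_{c\in\mathcal C}\E\Reg_c(\hat\pi_{c,\gamma})\le\sup_{c'}\E\Reg_{c'}(\mathcal A(c'))+\varepsilon ,
\]
where $c'$ ranges over all costs.
\end{enumerate}
\end{theorem}

The bound has leading constant one and holds separately for each $s$. Thus any expected regret guarantee that holds for all bounded costs transfers to plug-in control over $\mathcal C$, with the same dependence on every parameter. In particular, $\Risk_n^\star$ is attained up to $\varepsilon$ for every class. By (i), the model can also be an accurate one. If $\hat s_0$ is a normalised $T$-estimator, its empirical Hellinger distance to $s$ changes by at most $\sqrt\varepsilon$.

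\begin{proof}[Proof sketch]
\textbf{Step I.} The model can reward the planner without knowing the cost. It lets the planner name a favourite region and pays it with time spent there.

\textbf{Step II.} Using this currency, the model offers a menu of contracts indexed by possible reports of the cost. A quadratic scoring rule makes the report closest to the truth the most attractive.

\textbf{Step III.} We run $\mathcal A$ on every report in advance. With small probability, taking control $a$ at state $x$ opens the menu of those reports for which $\mathcal A$ recommends $a$ at $x$. To keep its best contract available, the planner follows the recommendation.
\end{proof}

\begin{remark}
The proof uses only that $J_c$ is monotone in $c$, commutes with increasing affine maps of $c$, and is determined by the law of the trajectory. It therefore also covers the long-run average cost.
\end{remark}

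\subsection{Explicit Models from Signed Weights}

When the learner is built from linear smoothers, a much smaller model suffices and the costs need no regularity. We fix the context and drop it from the notation.

\begin{definition}
A \emph{layered scheme} consists of disjoint finite sets $E_1,\dots,E_T\subset\chi$, a further point $\ast$, and signed kernels $P_a$, $a\in\I$, of total mass one. Let $E_0$ be the rest of $\chi$. We require $P_a(x,\cdot)$ to be supported on $E_{t+1}\cup\{\ast\}$ for $x\in E_t$, $t<T$, and to equal $\delta_\ast$ for $x\in E_T\cup\{\ast\}$. Its $Q$-function is the solution, found by backward recursion, of
\[
Q(x,a)=c(x,a)+\beta P_aV(x),\qquad V=\min_aQ(\cdot,a).
\]
\end{definition}

\begin{example}
Split the log into $T$ blocks and let $E_t$ contain the next states of block $t$. Fitted $Q$-iteration with one block per iteration is a layered scheme whenever the regression is linear in the responses. This includes least squares, splines, local polynomials and kernel ridge regression. Any missing mass is assigned to $\ast$.
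\end{example}

Let $L\ge1$ be an upper bound on $\sum_{y\ne\ast}|P_a(x,y)|$. For $y\ne\ast$, define by backward recursion
\begin{equation}\label{eq:N}
N(x,y)=\beta\max_a\big\{P_a^-(x,y)+(P_a^+N)(x,y)\big\},\qquad N(\ast,y)=0,
\end{equation}
where $P_a^\pm$ are the positive and negative parts. This is the largest discounted negative weight that a policy started at $x$ can place on $y$. Put $\|N\|=\sup_x\sum_yN(x,y)$.

\begin{theorem}\label{thm:gauge}
Suppose that $\gamma<1$ satisfies
\[
\text{(a)}\quad 1-\gamma\le\tfrac12(5AL)^{-T}\qquad\text{or}\qquad\text{(b)}\quad\gamma\ge\beta L+(1+L)\|N\|.
\]
Then there is a Markov kernel $\hat s$, given explicitly by the scheme, $\beta$ and $\gamma$, with the following property. For every cost and every state $x$, the optimal controls at $x$ under $\hat s$ and $\gamma$ are exactly the minimisers of $Q(x,\cdot)$.
\end{theorem}

\begin{proof}[Proof sketch]
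If $I-\gamma\hat s_a=(I-\beta P_a)\Gamma$ with an invertible $\Gamma$ that does not depend on $a$, the two Bellman equations differ only by the substitution $V=\Gamma\hat V$. The choice $\Gamma=I-N$ makes $\hat s_a$ nonnegative, and under (b) its rows have mass at most one. Under (a), we add self-loops to reduce the mass.
\end{proof}

\section{Optimal Planning Horizon}\label{sec:hor}

\subsection{H\"older Dynamics}

Let $\mathcal G=\T^{d-k}$, fix $\sigma>2$, and put $\ell=\lceil\sigma\rceil-1$. A function has $\sigma$-H\"older norm at most $R$ if its derivatives of orders $0,\dots,\ell$ are bounded by $R$, and those of order $\ell$ are $(\sigma-\ell)$-H\"older with constant $R$.

\begin{assumption}\label{as:smooth}
The kernel has a density, and for all $a$ and $y$ the map $(x,g)\mapsto s(x,a,g,y)$ has $\sigma$-H\"older norm at most $R$ on $\T^d$.
\end{assumption}

\begin{assumption}\label{as:log}
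There is a filtration such that $Z_i$ and $Y_{i-1}$ are $\F_i$-measurable, and $Y_i$ has law $s(Z_i,\cdot)$ given $\F_i$. Given $\F_{i-1}$, the law of $Z_i$ dominates $\kappa$ times the uniform law, where $\kappa\in(0,1]$.
\end{assumption}

Assumption \ref{as:log} asks for exploration but not for stationarity. Controls and contexts may depend on the entire past. It covers logs with restarts, and also single trajectories with randomised controls and contexts when $s$ is bounded below.

\begin{theorem}\label{thm:holder}
Consider the class given by Assumptions \ref{as:smooth} and \ref{as:log}, with $R\ge R_0(\sigma,d)$. Let
\[
r_n(\gamma)=(\beta-\gamma)_++n^{-\frac{\sigma}{2\sigma+d}}\Big((\gamma-\beta)_++n^{-\frac2{4+d}}\Big)^{-\frac{d(\sigma-2)}{4\sigma+2d}}.
\]
For all $n\ge2$ and $\gamma\in[0,1)$,
\[
c_0\,r_n(\gamma)\le\Risk_n(\gamma)\le C\,r_n(\gamma)\log n,\qquad\text{and}\qquad\Risk_n^\star\ge c_0\,n^{-\sigma/(2\sigma+d)}.
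\]
\end{theorem}

For fixed $\gamma$ there are three regimes.
\begin{center}
\begin{tabular}{l|ccc}
planning discount & $\gamma<\beta$ & $\gamma=\beta$ & $\gamma>\beta$\\\hline
order of $r_n(\gamma)$ & $1$ & $n^{-2/(4+d)}$ & $n^{-\sigma/(2\sigma+d)}$
\end{tabular}
\end{center}
The middle column applies to every model, including $T$-estimators, maximum likelihood estimators and learned simulators.

\begin{proof}[Proof sketch]
\textbf{Step I.} We correct a nonnegative local average with weights of total size $O(m^{-2})$, placed $m$ times farther away. Because the density is bounded, the empirical transitions spread over the state space in a bounded number of steps. This gives $\|N\|=O(m^{-2})$, so Theorem \ref{thm:gauge}(b) applies with $m\asymp(\gamma-\beta)^{-1/2}$.

\textbf{Step II.} For the lower bound, control $1$ leads to one absorbing region and the other controls lead to a second. To price a constant change of cost in the first region, the model must use almost all of its horizon. The price it puts on control $1$ is then monotone in the cost on that region, up to an error proportional to the unused horizon.

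\textbf{Step III.} A nearly monotone rule cannot detect a narrow dip below zero at the bottom of a smooth bowl. Le Cam's two-point method gives the rate.
\end{proof}

\subsection{Linear Dynamics}

\begin{assumption}\label{as:linear}
The density is $s(z,y)=\langle\phi(z),\vartheta(y)\rangle$, with $\phi(z)\in\R^p$ known and $\vartheta$ unknown. The pairs $(Z_i,Y_i)$ are i.i.d., and the law of $Z_i$ is known. The matrix $\Sigma=\E\,\phi(Z_i)\phi(Z_i)^\top$ is invertible, and $\phi(z)^\top\Sigma^{-1}\phi(z)\le5Ap$ for all $z$.
\end{assumption}

\begin{theorem}\label{thm:linear}
(a) Under Assumption \ref{as:linear}, for $\varepsilon\in(0,1)$, we have $\Risk_n(\gamma)\le\varepsilon$ whenever
\[
n\ge Cp^2\varepsilon^{-2}\log(2/\varepsilon)\qquad\text{and}\qquad(1-\gamma)^{-1}\ge(2p)^{C\log(2/\varepsilon)}.
\]
(b) There is $\varepsilon_0>0$, depending only on $\beta$, with the following property. For every $p\ge3$ there are features and a design satisfying Assumption \ref{as:linear} for which $\Risk_n(\gamma)<\varepsilon_0$ implies
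\[
20\,n\ge\exp\big\{\beta^2(1-\gamma)^2(p-2)/72\big\}.
\]
\end{theorem}

At a fixed small accuracy, planning with the true discount thus needs $e^{\Omega(p)}$ samples, whereas $O(p^2)$ suffice with a planning horizon polynomial in $p$. Part (a) needs no anchor states and holds for every exact solver.

\section{Conclusions}

On a continuous state space, the model can be fitted before the cost is known without any loss in worst-case regret, provided the planner may look further ahead than the task does. For smooth dynamics, any fixed extension of the horizon suffices and some extension is necessary. For linear dynamics, the extension must grow with the dimension.

\paragraph{Limitations and future outlooks} Theorem \ref{thm:univ} needs a known modulus of continuity for the costs, while Theorems \ref{thm:gauge}--\ref{thm:linear} concern all Borel costs. Our lower bounds use rough costs, a fixed initial state, and densities that are rough in the next state. Additional regularity may reduce the gaps. We have not tracked the dependence of the constants on $\beta$, and the horizons in the two parts of Theorem \ref{thm:linear} do not match.

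\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:univ}}

Put $\theta=\varepsilon/6$. We describe the model at a fixed context.

\textbf{Step I: the type of a cost.} Partition $\chi$ into $M$ cubes with centres $\bar x_i$, so that $|c(x,a)-c(\bar x_i,a)|\le\theta^2$ on cube $i$ for all $c\in\mathcal C$. For $c\in\mathcal C$, let
\[
v_i=\min_ac(\bar x_i,a),\qquad\underline v=\min_iv_i,\qquad\bar v=\frac1M\sum_iv_i,\qquad\rho=\bar v-\underline v.
\]
Let $B=2+(M+1)/\theta^2$. When $\rho>0$, define the \emph{type} $u\in\R^{MA}$ by
\begin{equation}\label{eq:type}
\min\{c(\bar x_i,a),\,v_i+B\rho\}=\underline v+\rho\,u(i,a).
\end{equation}
When $\rho=0$, put $u(i,a)=B\,\one\{c(\bar x_i,a)>v_i\}$, so that \eqref{eq:type} still holds. Since $v_i-\underline v\le M\rho$, in both cases
\begin{equation}\label{eq:facts}
0\le u\le M+B,\qquad\min_au(i,a)\le M,\qquad u(i,a)<B\ \Rightarrow\ c(\bar x_i,a)=\underline v+\rho u(i,a).
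\end{equation}

\textbf{Step II: reports.} Let $D_0=M+B+2$. The \emph{reports} are the points in $[-1,D_0]^{MA}$ of a uniformly shifted copy of the lattice $\theta\mathbb Z^{MA}$. The shift is independent of the log. Let $w^*$ be the report nearest to $u$, so that $\|w^*-u\|_\infty\le\theta/2$. In each coordinate, the squared distances to the two nearest lattice values differ by an amount that is uniform on $[0,\theta^2]$. Hence, with probability at least $1-\theta$,
\begin{equation}\label{eq:margin}
|w-u|^2-|w^*-u|^2\ge\theta^3/(MA)\qquad\text{for all reports }w\ne w^*.
\end{equation}

We attach a policy $\pi_w$ to each report. At least $2^{MA-1}\ge A$ reports have first coordinate above $M+B+1$, and none of these can be $w^*$. Give them constant policies, using every control at least once. For the remaining reports there are two rules.
\begin{itemize}
\item If $\max w\le B-1$, let $\pi_w=\mathcal A(c_w)$. Here $c_w$ is the step function $(w-\min w)/(\max w-\min w)$ on the cubes, or $0$ if $w$ is constant.
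\item If $\max w>B-1$, let $\pi_w(x)$ minimise $w(i,\cdot)$ for $x$ in cube $i$.
\end{itemize}
Each set $W(x,a)=\{w:\pi_w(x)=a\}$ is nonempty and is computed without knowing $c$.

\textbf{Step III: the model.} We first describe a finite decision process whose nodes are labelled by cubes. For now, a node in cube $i$ has costs $c(\bar x_i,\cdot)$. Let $\lambda=1/(MA(D_0+1))$, and fix an integer $D\ge B+\lambda MAD_0^2/2$. For a report $w$ and a cube $j$, a \emph{$(w,j)$-round} has $D+1$ steps.
\begin{itemize}
\item With probability $q_w(i,a)=\lambda(D_0-w(i,a))$, the first step is in cube $i$ and control $a$ is requested. With the remaining probability, it is in cube $j$ and nothing is requested. Put $b=D-\lambda|w|^2/2$, and subtract $B$ from $b$ if a request was not obeyed. Thus $0\le b\le D$.
\item Each of the next $D$ steps is in cube $j$ with probability $b/D$, and in a uniformly random cube otherwise. Controls do not affect these transitions.
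\end{itemize}
The expected cost of a round depends on $j$ only through $v_j$, which enters with a nonnegative weight. So a cube with $v_j=\underline v$ is best. For that cube, the last $D$ steps cost $D\bar v-b\rho$, and disobeying costs an extra $B\rho$. By \eqref{eq:type}, the optimal expected cost of the round is
\begin{equation}\label{eq:round}
\underline v+\rho\langle q_w,u\rangle+D\bar v-\rho\big(D-\tfrac\lambda2|w|^2\big)=\tfrac{\lambda\rho}2|w-u|^2+\text{a term not depending on }w.
\end{equation}

For each nonempty set $W$ of reports, the \emph{menu} $W$ is a binary tree of nodes in cube $1$. In it the controls select a pair $(w,j)\in W\times\{1,\dots,M\}$. There follow $K$ independent $(w,j)$-rounds, and then an absorbing node $\ast$ in cube $1$. The depth of the trees is bounded independently of $K$ and of the shift.

This process has finitely many nodes. Represent each by its own point of $\chi$, drawn independently and uniformly from the ball of radius $\delta$ about the centre of its cube. Call all other states \emph{ordinary}. At an ordinary state, put
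\[
\hat s(x,a,\cdot)=(1-\theta)\hat s_0(x,a,\cdot)+\frac{K_0}K\,\delta_{\text{root of }W(x,a)}+\Big(\theta-\frac{K_0}K\Big)\delta_\ast ,
\]
where $K\ge K_0/\theta$ and $K_0$ is fixed so that
\begin{equation}\label{eq:K0}
\frac{K_0\lambda\theta^4}{2BMA}>\frac1\theta+1.
\end{equation}
This proves (i).

\textbf{Step IV: the planner's choice.} Define
\[
\pen(x,a)=\frac{K_0\lambda\rho}2\Big(\min_{w\in W(x,a)}|w-u|^2-|w^*-u|^2\Big)\ge0.
\]
It vanishes at $a=\pi_{w^*}(x)$. Let $Q^\circ$ be the optimal $Q$-function for the kernel $\hat s_0$, the discount $1-\theta$ and the nonnegative cost $c-\inf c+\pen$.

We claim that, on ordinary states, the planner's $Q$-function is within $\theta$ of $Q^\circ$ plus a constant, for suitable $K$, $\delta$ and $\gamma_0$. Subtract $\min_ac(\ast,a)$ from the cost, so that $\ast$ has value zero. The absorption time $\tau$ at $\ast$ is at most a geometric variable of mean $1/\theta$ plus a constant, under every policy. Replacing $\gamma$ by $1$ therefore changes the $Q$-function by at most $(1-\gamma)\sup\E\tau^2$.

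Since $\hat s_0$ has densities, it never enters a node. The total-cost $Q$-function on ordinary states thus solves the Bellman equation for $\hat s_0$ with discount $1-\theta$. Its one-step cost is the shifted $c(x,a)$ plus $K_0/K$ times the value of the menu $W(x,a)$. By \eqref{eq:round}, this last term equals $\pen(x,a)$ plus a constant, up to an error of at most
\[
K_0\{\text{depth}/K+(D+1)\,\omega(\delta)\},
\]
where $\omega$ is the modulus of continuity of $\mathcal C$. The resulting error in the $Q$-function is at most $1/\theta$ times this. Taking $K$ large, $\delta$ small and then $\gamma_0$ close to $1$ proves the claim. These choices depend only on $\mathcal C$ and $\theta$.

Let $\hat a=\hat\pi_{c,\gamma}(x)$ at an ordinary state. We bound $Q^\circ(x,\hat a)$ below by its first cost, and $\min_aQ^\circ(x,a)$ above by the value of $\pi_{w^*}$. The claim gives
\begin{equation}\label{eq:choice}
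c(x,\hat a)-\inf c+\pen(x,\hat a)\le\frac1\theta\sup_y\big\{c(y,\pi_{w^*}(y))-\inf c\big\}+2\theta.
\end{equation}

\textbf{Step V: the regret.} Let $\nu_t$ be the true law of the state at time $t$ under uniformly random controls. Under any policy, the law of that state is at most $A^t\nu_t$. Each $\nu_t$ has countably many atoms, so almost surely no policy ever reaches a node in the true MDP. Only ordinary states matter. Assume \eqref{eq:margin}.

\emph{Case I: $\max w^*>B-1$.} Then $\max u>B-2$. Since $\rho\max u\le1$, we get $(M+1)\rho\le\theta^2$. For $y$ in cube $i$, \eqref{eq:facts} gives $u(i,\pi_{w^*}(y))\le M+\theta<B$, and hence $c(y,\pi_{w^*}(y))\le\underline v+2\theta^2\le\inf c+3\theta^2$. By \eqref{eq:choice}, the plug-in policy pays at most $\inf c+5\theta$ at every step. Its regret is at most $5\theta$.

\emph{Case II: $\max w^*\le B-1$.} Then $\max u<B$, so $c(\bar x_i,a)=\underline v+\rho u(i,a)$ for all $i$ and $a$. If $\rho\le\theta/B$, the range of $c$ is at most $2\theta$, and so is the regret. Otherwise \eqref{eq:margin}, \eqref{eq:K0} and \eqref{eq:choice} force $\hat\pi_{c,\gamma}=\pi_{w^*}=\mathcal A(c_{w^*})$ on ordinary states. Viewing $w^*$ as a step function, we have $\|c-\underline v-\rho w^*\|_\infty\le\theta$ and $\rho(\max w^*-\min w^*)\le1+\theta$. Therefore
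\[
\Reg_c(\hat\pi_{c,\gamma})\le\Reg_{c_{w^*}}(\mathcal A(c_{w^*}))+3\theta.
\]

The report $w^*$ depends only on $c$ and the shift, so it is independent of the log. Taking expectations and adding $\theta$ for the failure of \eqref{eq:margin} proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:gauge}}

We make $\ast$ absorbing in the model. Both kernels have total mass one, so adding a constant to the cost changes neither set of minimisers. We may thus assume $\min_ac(\ast,a)=0$. Both value functions then vanish at $\ast$, and we regard all kernels as operators on bounded functions on $\chi\setminus\{\ast\}$.

Put $S_a=\beta P_a+N-\beta P_aN$. By \eqref{eq:N}, $S_a\ge N-\beta P_a^--\beta P_a^+N\ge0$ entrywise. For $\lambda\in(0,1]$, let $\Lambda$ be multiplication by $\lambda^t$ on $E_t$. Define
\[
\gamma\hat s_a=I-\Lambda+S_a\Lambda\ge0,\qquad\Gamma=(I-N)\Lambda .
\]
We check that the rows of $\gamma\hat s_a$ have mass at most $\gamma$. The remaining probability is then sent to $\ast$.

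Under (b), take $\lambda=1$. The row mass is at most $\beta L+\|N\|+L\|N\|\le\gamma$.

Under (a), take $\lambda=1/(5AL)$. By induction in \eqref{eq:N}, for $x\in E_t$ the mass of $N(x,\cdot)$ on $E_{t+j}$ is at most $(AL)^j$ for $j\ge1$, and is zero for $j\le0$. The mass of $S_a(x,\cdot)$ there is thus at most $2(AL)^j$. So the row mass is at most
\[
1-\lambda^t+2\lambda^t\sum_{j\ge1}5^{-j}=1-\lambda^t/2\le\gamma.
\]

The operator $N$ is nilpotent, so $\Gamma$ is invertible. Also $I-\gamma\hat s_a=(I-S_a)\Lambda=(I-\beta P_a)\Gamma$. With $\hat V=\Gamma^{-1}V$, this gives
\[
c(\cdot,a)+\gamma\hat s_a\hat V-\hat V=c(\cdot,a)+\beta P_aV-V=Q(\cdot,a)-V.
\]
The minimum over $a$ of the right side is zero. Hence $\hat V$ is the unique bounded solution of the model's Bellman equation, and the minimisers agree. \qed

\subsection{Proof of the Upper Bound in Theorem \ref{thm:holder}}

We may assume that $n$ is large. Fix $g$, $x_0$ and $c$. Take $T\asymp\log n$ with $((1+\beta)/2)^T\le1/n$. Form $T$ consecutive blocks of $n'=\lfloor(n-1)/T\rfloor$ transitions. Let $E_t$ be the set of next states in block $t$, and let $\ast=Y_{n-1}$. Almost surely these points are distinct and differ from $x_0$.

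Partition $\T^d$ into cells of side $h$, where $1/h$ is an integer. For each block $t$, control $a$ and cell $\Delta$, the \emph{group} $(t,a,\Delta)$ consists of the first
\[
q=\lfloor\kappa n'h^d/(2A)\rfloor
\]
indices $i$ in the block with $a_i=a$ and $(X_i,G_i)\in\Delta$. Let $\mu_{t,a,\Delta}=q^{-1}\sum\delta_{Y_i}$, summed over the group. Our choices of $h$ will satisfy
\begin{equation}\label{eq:q}
q\ge n^{3/(4+d)}.
\end{equation}
By Assumption \ref{as:log} and the Chernoff bound, all groups are full with probability at least $1-1/n$. If they are not, we output an arbitrary kernel. Membership of $i$ in a group is $\F_i$-measurable. By the Azuma--Hoeffding inequality, with probability at least $1-1/n$, every group satisfies
\begin{equation}\label{eq:noise}
\Big|\frac1q\sum_i\{V^*(Y_i)-sV^*(Z_i)\}\Big|\le C\sqrt{\frac{\log n}q}.
\end{equation}

Let $w=(x,g)$ lie in the cell $\Delta(w)$. For an integer $m\ge2$, put $\J=\{-1,1\}^d\cup m\{0,\dots,\ell\}^d$. Given $t$ and $a$, let $\av_j$ denote the average over the points $(X_i,G_i)$ of the group with cell $\Delta(w)+hj$. These points are lifted to the corresponding cube in $\R^d$.

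\begin{lemma}\label{lem:weights}
Suppose the groups are full. There is a probability vector $\lambda'$ on $\{-1,1\}^d$ such that $\sum_j\lambda_j'\av_jp=p(w)$ for all affine $p$. For $m\ge m_0(\sigma,d)$, there is also a vector $\lambda''$ on $\J$ with $\|\lambda''\|_1\le Cm^{-2}$ such that $\sum_j(\lambda'_j+\lambda''_j)\av_jp=p(w)$ for all polynomials of degree at most $\ell$.
\end{lemma}

For $x\in E_t$ with $t<T$, take these weights for block $t+1$ and control $a$, and define
\[
P_a(x,\cdot)=\sum_{j\in\J}(\lambda_j'+\lambda_j'')\,\mu_{t+1,a,\Delta(w)+hj}.
\]
This is a layered scheme with $L=1+Cm^{-2}$. Enlarge $m_0$ so that $\beta L\le(1+\beta)/2$.

\begin{lemma}\label{lem:spread}
Under \eqref{eq:q}, outside an event of probability $1/n$, we have $\|N\|\le Cm^{-2}$ whenever the groups are full.
\end{lemma}

The function $sV^*(\cdot,a,\cdot)$ has $\sigma$-H\"older norm at most $C$. Taylor expansion at $w$ and \eqref{eq:noise} give
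\[
|P_aV^*(x)-sV^*(x,a,g)|\le C\big\{h^\sigma+m^{-2}(mh)^\sigma+\sqrt{(\log n)/q}\big\}\le Ce,
\]
where $e=m^{\sigma-2}h^\sigma+(\bar nh^d)^{-1/2}$ and $\bar n=n/\log^2n$. Hence
\[
\sup_{E_t\times\I}|Q-Q^*|\le\beta L\sup_{E_{t+1}\times\I}|Q-Q^*|+Ce,
\]
and so $|Q-Q^*|\le C(e+1/n)$ on $E_0$. The true trajectory stays in $E_0$ almost surely. The identity
\begin{equation}\label{eq:pdl}
\Reg_c(\pi)=(1-\beta)\E^\pi\sum_t\beta^t\{Q^*(X_t,\pi(X_t))-V^*(X_t)\}
\end{equation}
shows that every policy minimising $Q$ has regret at most $C(e+1/n)$. Put $\eta=(\gamma-\beta)_+$.

\emph{Case I: $\eta>\bar n^{-2/(4+d)}$.} Take $m=\lceil C_1\eta^{-1/2}\rceil$. For $C_1$ large, Lemma \ref{lem:spread} gives condition (b) of Theorem \ref{thm:gauge}, and we use the model of that theorem. With $h\asymp(\bar nm^{2\sigma-4})^{-1/(2\sigma+d)}$,
\[
e\asymp\bar n^{-\frac\sigma{2\sigma+d}}\,\eta^{-\frac{d(\sigma-2)}{4\sigma+2d}}\le\bar n^{-\frac2{4+d}}.
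\]
Since $q\asymp e^{-2}\log n$, condition \eqref{eq:q} holds.

\emph{Case II: $\eta\le\bar n^{-2/(4+d)}$.} Use $\lambda'$ alone, so that $P$ is a Markov kernel, $L=1$ and $N=0$. The bias is now $Ch^2$, and $h\asymp\bar n^{-1/(4+d)}$ gives an error $e\asymp\bar n^{-2/(4+d)}$. If $\gamma\ge\beta$, apply Theorem \ref{thm:gauge}(b). If $\gamma<\beta$, take $\hat s=P$. Lowering the discount changes its $Q$-function by at most $(\beta-\gamma)/(1-\beta)^2$.

In both cases the model does not depend on $c$ or $x_0$, and the expected regret is at most $Cr_{\bar n}(\gamma)\le Cr_n(\gamma)\log n$. \qed

\subsection{Proof of the Lower Bounds in Theorem \ref{thm:holder}}\label{sec:lower}

\textbf{The hard instances.} Let the $Z_i$ be i.i.d. uniform, and write $W_i=(X_i,G_i)$. Take $x_0=0$, fix a context $g_0$, and put $w_0=(x_0,g_0)$. Let $D$ and $D'$ be the sets of states with first coordinate in $[\frac15,\frac25]$ and $[\frac35,\frac45]$ respectively. Choose a smooth $\lambda(x,a)\in[0,1]$ that equals $1$ on $D$, $0$ on $D'$, and $\one\{a=1\}$ at $x_0$.

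Split $D$ into $S$ pieces of equal volume. Let $f:\chi\to[-1,1]$ be constant on each piece and zero outside $D$, with mean $\bar f$ on $D$. For a function $F(x,g)$ with $|F|\le\frac12$ that vanishes for $x\in D$, put
\[
s_{F,f}(z,y)=5\lambda(x,a)\{1+F(x,g)(f(y)-\bar f)\}\one_D(y)+5\{1-\lambda(x,a)\}\one_{D'}(y).
\]
This satisfies Assumption \ref{as:smooth} if $F$ has $\sigma$-H\"older norm at most $\frac12$ and $R_0$ is large enough.

For $\varphi$ supported on $D$ and $t\in\R$, consider the cost
\[
c_{\varphi,t}(x,a)=\varphi(x)+t\,\one\{x=x_0,\ a=1\}.
\]
The true optimal $Q$-function at $x_0$ is $0$ for $a\ne1$. For $a=1$, write it as $t+\tau(\varphi)$. With $H=\beta/(1-\beta)$,
\begin{equation}\label{eq:tau}
\tau(f)=\beta F(w_0)\operatorname{Var}_D(f)+H\bar f,\qquad\tau(f-\one_D)=\tau(f)-H.
\end{equation}

\textbf{The price set by a model.} Fix any model and put $H_\gamma=\gamma/(1-\gamma)$. Let $V^\circ$ be the model's optimal value function for the cost $\varphi$ when control $1$ is forbidden at $x_0$. Define
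\[
U_0(\varphi)=V^\circ(x_0),\qquad U_1(\varphi)=\gamma\,\hat sV^\circ(x_0,1,g_0),\qquad\hat\tau=U_1-U_0.
\]
Each $U_j$ is an infimum of maps $\varphi\mapsto\int\varphi\,d\nu$ over nonnegative measures with $\nu(D)\le H_\gamma$. So each is concave, nondecreasing and $H_\gamma$-Lipschitz in the supremum norm.

If $t+\hat\tau(\varphi)>0$, then $V^\circ$ solves the unrestricted Bellman equation for $c_{\varphi,t}$, and the planner rejects control $1$ at $x_0$. If $t+\hat\tau(\varphi)<0$, the planner chooses it. Indeed, if another control were optimal, the unrestricted value function would solve the restricted equation and equal $V^\circ$. Control $1$ would then be strictly better.

\textbf{Randomising the instance.} For any measurable $F$ with $|F|\le\frac12$, define a law $\Pb_F$ as follows. Draw the log from $s_{0,f}$, which does not depend on $f$, and draw the model's random seed. Then draw the values of $f$ independently. On a piece containing exactly one $Y_i$, use the density $(1+F(W_i)v)/2$ on $[-1,1]$. On the other pieces, use the uniform law.

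\begin{lemma}\label{lem:price}
Suppose the plug-in policy has expected regret at most $\Risk$ for all costs and all kernels $s_{0,f}$ and $s_{F,f}$. Let $0<\varepsilon\le1$ satisfy $\varepsilon\ge C_\beta\Risk$, where $C_\beta$ depends only on $\beta$. For $S$ large enough,
\begin{gather}
\Pb_0\big(|\hat\tau(f)|\le2\varepsilon\ \text{ and }\ \hat\tau(f)-\hat\tau(f-\one_D)\ge H-2\varepsilon\big)\ge0.9,\label{eq:null}\\
\Pb_F\big(|\hat\tau(f)-\beta F(w_0)/3|\le2\varepsilon\big)\ge0.9.\label{eq:alt}
\end{gather}
\end{lemma}

We also couple $f$ under $\Pb_0$ with $f'$ under $\Pb_F$, using the same log and seed and matching quantiles. The two functions agree except on pieces that contain exactly one $Y_i$. Equating the distribution functions on such a piece gives
\begin{equation}\label{eq:couple}
f'-f=F(W_i)\,(1-f'^2)/2.
\end{equation}

\textbf{Near monotonicity.} Let $\Risk$ be the worst-case expected regret of the model, and take any $\varepsilon>0$ with $\varepsilon\ge C_\beta\Risk$. It suffices to show $\varepsilon\ge c_0r_n(\gamma)$. Since $r_n\le2$, we may assume that $\varepsilon$ is below a small constant. On the event in \eqref{eq:null},
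\[
0\le U_0(f)-U_0(f-\one_D)\le H_\gamma-H+2\varepsilon.
\]
This already gives $2\varepsilon\ge(H-H_\gamma)_+\ge(\beta-\gamma)_+$. Put $\zeta=(H_\gamma-H)_++2\varepsilon$. Concavity gives $U_0(f+\delta\one_D)-U_0(f)\le\delta\zeta$ for $\delta\ge0$. As $U_0$ and $U_1$ are nondecreasing, on the same event
\begin{equation}\label{eq:mono}
f\le f'\le f+\delta\one_D\quad\Longrightarrow\quad\hat\tau(f')\ge-2\varepsilon-\delta\zeta.
\end{equation}

\textbf{Final calculations.} Let $\psi:\R^d\to[0,1]$ be smooth and supported in the unit ball, with $\psi(0)=1$. Put $\alpha=c_1\varepsilon/\zeta$ and $b=C_2(\alpha+\varepsilon)^{1/\sigma}$, and let
\[
F(w_0+bu)=\psi(u)\big(\alpha|u|^2-18\varepsilon/\beta\big).
\]
Choose $C_2$ large, and then $c_1$ and the bound on $\varepsilon$ small. Since $\alpha\le c_1/2$, we get $b\le\frac1{10}$, and $F$ has H\"older norm at most $\frac12$.

By \eqref{eq:alt}, $\Pb_F(\hat\tau(f)\le-4\varepsilon)\ge0.9$. The positive part of $F$ satisfies $0\le F^+\le\alpha$. So \eqref{eq:couple}, applied to $F^+$, and \eqref{eq:mono} give $\Pb_{F^+}(\hat\tau(f)\ge-3\varepsilon)\ge0.9$. These two laws are therefore at total variation distance at least $0.8$.

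Given the log, their Kullback--Leibler divergence is at most $\sum_iF^-(W_i)^2$, by the $\chi^2$ bound on each piece. Pinsker's inequality yields $n\int(F^-)^2\ge1$. We have $F^-\le C\varepsilon$, and $F^-$ vanishes unless $|u|^2\le C\varepsilon/(\alpha+\varepsilon)$. Hence
\[
1\le Cn\varepsilon^2b^d\Big(\frac\varepsilon{\alpha+\varepsilon}\Big)^{d/2}\le Cn\,\varepsilon^{2+d/\sigma}\Big(\frac\varepsilon{\alpha+\varepsilon}\Big)^{d/2-d/\sigma}.
\]
Since $H_\gamma-H=(\gamma-\beta)/\{(1-\gamma)(1-\beta)\}$, we have $\varepsilon/(\alpha+\varepsilon)\le C\min(1,\zeta)\le C\{(\gamma-\beta)_++\varepsilon\}$. Thus
\[
1\le Cn\,\varepsilon^{2+d/\sigma}\big\{(\gamma-\beta)_++\varepsilon\big\}^{d/2-d/\sigma}.
\]
If $\varepsilon\ge n^{-2/(4+d)}$, then $\varepsilon$ is at least the second term of $r_n(\gamma)$. Otherwise, replace $\varepsilon$ by $n^{-2/(4+d)}$ inside the braces and solve for $\varepsilon$. Together with $2\varepsilon\ge(\beta-\gamma)_+$, this proves the lower bound on $\Risk_n(\gamma)$.

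For $\Risk_n^\star$, let $f=\pm1$ on two halves of $D$ and use the cost $c_{f,0}$, rescaled to $[0,1]$. Compare $F(w_0+bu)=\pm c_2b^\sigma\psi(u)$, with $b=n^{-1/(2\sigma+d)}/10$. The two laws of the log have divergence at most $Cc_2^2nb^{2\sigma+d}\le\frac12$ for small $c_2$. By \eqref{eq:tau}, control $1$ is best at $x_0$ under one law and worst under the other, by a margin of order $b^\sigma$. By Pinsker's inequality, any learner errs with probability at least $\frac14$ under one of them. \qed

\subsection{Proof of Theorem \ref{thm:linear}}

(a) Form $T\asymp\log(2/\varepsilon)$ blocks of size $n'=\lfloor(n-1)/T\rfloor$, with $E_t$ and $\ast$ as before. For all $z$, put
\[
P^{(t)}(z,\cdot)=\frac1{n'}\sum_{i\in\text{block }t}\phi(z)^\top\Sigma^{-1}\phi(Z_i)\,\delta_{Y_i}.
\]
Use $P^{(t+1)}$ on $E_t$ and assign the missing mass to $\ast$. By the Cauchy--Schwarz inequality we can take $L=5Ap$, so Theorem \ref{thm:gauge}(a) applies.

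Shift the cost so that $\min_ac(\ast,a)=0$, and condition on $\ast$, which is independent of the blocks. On $E_t$, the $Q$-function of the scheme is the restriction of $Q_t$, where
\[
Q_T=c,\qquad Q_t=c+\beta P^{(t+1)}V_{t+1},\qquad V_t=\min_aQ_t(\cdot,a).
\]
The function $V_{t+1}$ is independent of block $t+1$. For a fixed bounded $V$, linearity gives $sV(z)=\phi(z)^\top\Sigma^{-1}\E[\phi(Z_i)V(Y_i)]$. Since $\E\,\phi(Z_i)^\top\Sigma^{-1}\phi(Z_i)=p$,
\[
\E\sup_z|(P^{(t+1)}-s)V(z)|\le\delta\|V\|_\infty,\qquad\delta=p\sqrt{5A/n'}.
\]
So $e_t=\E\|Q_t-Q^*\|_\infty$ satisfies $e_t\le\beta(1+\delta)e_{t+1}+C\delta$. For the stated $n$, this gives $e_0\le C\delta+C((1+\beta)/2)^T\le\varepsilon/2$. By \eqref{eq:pdl}, the expected regret is at most $2e_0$.

(b) Let $\mathcal G=\{-1,1\}^{p-2}$, with the uniform design. Use the instances of Section \ref{sec:lower}, now with $\lambda(x,a)=\one\{a=1\}$ outside $D\cup D'$. Take
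\[
\phi(z)=\big(\lambda,\ 1-\lambda,\ \lambda\one\{x\notin D\}g\big),\qquad F(x,g)=\one\{x\notin D\}\frac{\langle g,g_0\rangle}{2(p-2)}.
\]
Both $s_{0,f}$ and $s_{F,f}$ are linear in $\phi$. The matrix $\Sigma$ is diagonal with entries at least $1/(5A)$, so Assumption \ref{as:linear} holds. Lemma \ref{lem:price} and \eqref{eq:couple} use no smoothness and still apply.

Let $\varepsilon=\beta/48$ and $\varepsilon_0=\varepsilon/C_\beta$. By Hoeffding's inequality, with probability at least $0.9$,
\[
\max_i|F(W_i)|\le\xi:=\sqrt{\frac{\log(20n)}{2(p-2)}}.
\]
Under the coupling, this event and those in \eqref{eq:null} and \eqref{eq:alt} occur together with positive probability. On their intersection $\|f'-f\|_\infty\le\xi/2$. Since $F(w_0)=\frac12$ and $\hat\tau$ is $2H_\gamma$-Lipschitz,
\[
\beta/12=\beta/6-4\varepsilon\le\hat\tau(f')-\hat\tau(f)\le H_\gamma\xi\le\xi/(1-\gamma).
\]
Rearranging gives the claim. \qed

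\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma \ref{lem:weights}}

The means of the groups indexed by $\{-1,1\}^d$ lie one in each closed orthant about $w$. No hyperplane can strictly separate $w$ from them, so $w$ is in their convex hull. This gives $\lambda'$.

For a polynomial of degree at most $\ell$, write $p(w+mhu)=\sum_\alpha p_\alpha u^\alpha$ and $\|p\|=\max_\alpha|p_\alpha|$. The functional $\Phi(p)=p(w)-\sum_j\lambda_j'\av_jp$ vanishes on affine functions and involves only points with $\|u\|_\infty\le2/m$. So $|\Phi(p)|\le Cm^{-2}\|p\|$.

A polynomial of degree at most $\ell$ that vanishes on $\{0,\dots,\ell\}^d$ is zero. By equivalence of norms, for $m\ge m_0$,
\[
\max_{j\in\{0,\dots,\ell\}^d}|\av_{mj}p|\ge\max_j|p(w+mhj)|-C\|p\|/m\ge c_3\|p\|.
\]
Thus $|\Phi(p)|\le Cm^{-2}\max_j|\av_{mj}p|$. By the Hahn--Banach theorem, $\Phi=\sum_j\lambda_j''\av_j$ with $\|\lambda''\|_1\le Cm^{-2}$. Taking the feasible vectors of least Euclidean norm makes the choice measurable. \qed

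\subsection{Proof of Lemma \ref{lem:spread}}

For $x\in E_t$ with $t<T$, define the nonnegative kernel
\[
\Pi(x,\cdot)=\sum_a\sum_{j\in\J}\mu_{t+1,a,\Delta(x,g)+hj}.
\]
It is defined even if some groups are not full, and its rows have mass at most $A|\J|$. It depends on $x$ only through $t$ and the cell of side $h$ in $\T^k$ that contains $x$. When the groups are full, $P_a^+\le L\Pi$ and $P_a^-\le Cm^{-2}\Pi$.

Let $r=4+d$. Fix a layer $t$ and the cell of $x$. Let $b_j$ be the largest mass that $\Pi^j(x,\cdot)$ gives to a cell of $\T^k$, so that $b_0=1$. For $t+j<T$, we can write $\Pi^{j+1}(x,\cdot)=\sum_i\omega_i\delta_{Y_i}$, with $i$ in block $t+j+1$. The blocks are in time order, so $\omega_i$ is $\F_i$-measurable and $b_j$ is known when the block starts. Moreover,
\begin{equation}\label{eq:omega}
0\le\omega_i\le|\J|b_j/q,\qquad\sum_i\omega_i\le(A|\J|)^{j+1}.
\end{equation}
For each cell $B\subset\T^k$, we have $\Pb(Y_i\in B\mid\F_i)\le Rh^k$. Since $e^v\le1+2v$ on $[0,1]$, the exponential supermartingale bound gives
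\[
\sum_i\omega_i\one\{Y_i\in B\}\le2Rh^k\sum_i\omega_i+\frac{5|\J|b_j\log n}q
\]
with probability at least $1-n^{-5}$. By \eqref{eq:q} there are at most $n$ cells. Take a union bound over $t$, the two cells and $j<r$. With probability at least $1-1/n$, we get $b_{j+1}\le Ch^k+Cb_j(\log n)/q$ in all these cases. By \eqref{eq:q},
\[
b_r\le Ch^k+\{C(\log n)/q\}^r\le Ch^k.
\]

Now let $x\in E_t$ and $y\in E_{t+j}$. For $j\le r+1$, induction in \eqref{eq:N} gives $N(x,y)\le Cm^{-2}\Pi^j(x,y)$. These layers contribute at most $Cm^{-2}$ to the row mass.

For $j=r+1$, the bound on $b_r$ and \eqref{eq:omega} also give $N(x,y)\le Cm^{-2}h^k/q$, uniformly in $x$. Each further step of \eqref{eq:N} multiplies a uniform bound by at most $\beta L$. So for $j>r+1$,
\[
N(x,y)\le C(\beta L)^{j-r-1}m^{-2}h^k/q.
\]
In each layer, at most $A|\J|h^{-k}q$ points belong to groups used at the context $g$, and $N(x,\cdot)$ vanishes on the others. Summing over $y$ and $j$, with $\beta L\le(1+\beta)/2$, proves the lemma. \qed

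\subsection{Proof of Lemma \ref{lem:price}}

Fix the kernel $s_{F,f}$ and $\varphi\in\{f,f-\one_D\}$. With $t=-\tau(\varphi)+\varepsilon$, control $1$ is worse than the others by $\varepsilon$, and it is chosen if $\hat\tau(\varphi)<\tau(\varphi)-\varepsilon$. With $t=-\tau(\varphi)-\varepsilon$, it is better by $\varepsilon$, and it is rejected if $\hat\tau(\varphi)>\tau(\varphi)+\varepsilon$.

Both costs are bounded in absolute value by $2H+2$. Rescaling them to $[0,1]$ does not change the planner's optimal controls. Hence
\[
\Pb\big(|\hat\tau(\varphi)-\tau(\varphi)|>\varepsilon\big)\le\frac{8(H+1)\Risk}{(1-\beta)\varepsilon}\le\frac1{50}
\]
for $C_\beta=400/(1-\beta)^2$. The same holds for $F=0$.

Now draw the values of $f$ i.i.d. uniformly, and then draw the log from $s_{F,f}$. This joint law has density
\[
\prod_{i:\,Y_i\in D}\{1+F(W_i)(f(Y_i)-\bar f)\}
\]
with respect to $\Pb_0$. If no two $Y_i$ share a piece, the density of $\Pb_F$ is the same product without $\bar f$. Both densities are bounded by $2^n$.

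Let $S\to\infty$ with $n$ fixed. The probability that two $Y_i$ share a piece tends to zero, while $\bar f\to0$ and $\operatorname{Var}_D(f)\to\frac13$ in probability. So the total variation distance between the joint law and $\Pb_F$ tends to zero. By \eqref{eq:tau}, $\tau(f)\to\beta F(w_0)/3$ in probability and $\tau(f)-\tau(f-\one_D)=H$. Both claims follow. \qed

\end{document}
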